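\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The Exact Complexity of Distributed Mirror Descent on Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mirror descent converges at a rate that depends only on the smoothness and convexity of the objective relative to the mirror map. In this paper we determine exactly what becomes of this rate when the objective is spread over a network. The network may be directed, time-varying and asynchronous, with any number of local steps. We give a closed formula for the smallest error that can be guaranteed for all mirror maps, in terms of a random walk that runs backwards through the communication pattern. One method, which is not tuned to the network, attains the formula at every node and at every time. For the negative entropy on a high-dimensional simplex, no randomized algorithm improves on it by any constant factor, even with messages of unlimited size. On a fixed graph the formula shows that the cost of consensus is the mean distance between two nodes. It is determined neither by the spectral gap nor by the diameter. In particular, every network of bounded degree costs a factor logarithmic in its size, although expanders cost only a constant in Euclidean geometry. We also analyze the method under additive noise.
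\end{abstract}

\section{Introduction}

The appeal of mirror descent is that its guarantees hold in whichever geometry suits the problem. Let $\Phi$ be a mirror map, suppose that $L\Phi-f$ and $f-\mu\Phi$ are convex, and put $\beta=1-\mu/L$. After $T$ gradient evaluations,
\begin{equation}\label{eq:central}
f(x_T)-f^\star\le \frac{\mu\beta^T}{1-\beta^T}\,D_\Phi(x^\star,x_0),
\end{equation}
where the fraction is read as $L/T$ if $\mu=0$ \cite{BBT,LFN}. No norm, dimension or condition number of $\Phi$ appears.

We study the same question for the consensus problem
\begin{equation}\label{eq:model}
f^\star=\min_{x^1,\dots,x^N\in\cX}\ \sum_{j=1}^N f_j(x^j)\qquad\text{s.t.}\quad x^1=\dots=x^N,
\end{equation}
in which only node $j$ can evaluate $f_j$. Borovykh, Kantas, Parpas and Pavliotis \cite{BKPP} asked for a form of mirror descent that adapts to the geometry of the network as well as to that of $\cX$. They place a second mirror map on the Lagrange multipliers and obtain a linear rate when both maps are smooth and strongly convex. They also observe that a suitable second map can remove the spectrum of the graph from the iteration count. This leaves two issues open. The negative entropy is not smooth on the simplex. Moreover, their preconditioner involves the inverse of a regularized Laplacian, so applying it requires communication across the whole graph. We therefore ask: \emph{once communication is counted, what is the best possible analogue of \eqref{eq:central} on a given network, and which property of the network determines it?}

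The answer is as follows. Start at the moment when the output is produced. Choose a node at random, and jump back to the latest gradient evaluation of that node whose result could have been available. Repeat until reaching a moment at which some node has not been heard from at all. Let $\tau$ be the number of jumps. Then \eqref{eq:central} holds with
\[
\beta^T\ \text{ replaced by }\ \E\beta^\tau,\qquad\text{and, if $\mu=0$, with }\ T\ \text{ replaced by }\ \E\tau,
\]
and no algorithm achieves a smaller constant.

\begin{example}
Take four nodes with equal constants and $\mu=0$. In each round, each node evaluates one gradient and exchanges messages with its neighbors. On the complete graph the optimal constant after $T$ rounds is $L/T$. On the path, waiting for all the gradients takes three rounds per step and gives about $3L/T$. A jump of the backward walk takes $3/2$ rounds on average, so the optimal constant is asymptotically $3L/(2T)$. No treatment of the Lagrange multipliers can reduce it further.
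\end{example}

Our contributions are the following.
\begin{itemize}
\item We prove the bound above for every mirror map and every communication pattern (Proposition~\ref{prop:upper}). The solution may lie on the boundary of $\cX$. Under additive noise the method converges to a neighborhood whose size does not depend on the network (Proposition~\ref{prop:noise}).
\item Our main result, Theorem~\ref{thm:main}, shows that the bound is exactly the minimax error for the negative entropy as the dimension grows. This holds for every finite communication pattern, both for the objective value and for the Bregman divergence to the solution. Thus the entropy is a worst possible mirror map on all networks at once.
\item On a fixed graph we identify the optimal linear rate through a Perron root. For a large condition number $\kappa=L/\mu$, the number of rounds needed is $\kappa\log(1/\varepsilon)$ times the mean distance (Proposition~\ref{prop:graph}). With equal constants, unlimited local computation saves only $1/N$ of a round per step.
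\item We show that no dimension-free rate for general mirror maps can depend on $\kappa$ and the spectral gap alone (Proposition~\ref{prop:degree}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
Reference & Mirror map & Network & Lower bound\\ \midrule
\cite{DT} & Euclidean & one node & exact\\
\cite{Scaman,KSR} & Euclidean & spectral gap & up to constants, worst graph\\ \midrule
\cite{SFS,BKPP} & smooth, strongly convex & Laplacian spectrum & none\\
\cite{CIMR} & general & server with delays & none\\
\cite{DTAB} & general & one node & up to constants, adversarial map\\ \midrule
\bf This work & general & arbitrary & exact, for the entropy
\end{tabular}
\caption{Related results for smooth and relatively smooth problems.}\label{tab:related}
\end{table}

\subsection{Previous work}

Table~\ref{tab:related} lists the closest results. In Euclidean geometry the optimal number of rounds is of order $\sqrt{\kappa\chi}\log(1/\varepsilon)$, where $\chi$ is the condition number of the gossip matrix \cite{Scaman,KSR}. The lower bound builds on \cite{AS} and is proved for a worst graph with the given $\chi$. On one node the exact minimax distance to the solution is known \cite{DT}. A logarithmic loss on networks built from expanders is known when only the global condition number is bounded; see \cite{YK} and the references there. That loss comes from concentrating the curvature on a few nodes, whereas ours occurs with identical constants at all nodes.

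For distributed mirror descent, sublinear rates in terms of the spectral gap go back to \cite{DAW}. The linear rates of \cite{SFS,BKPP} depend on the conditioning of the mirror map, and \cite{Qiu} works under a regularity condition on its Hessian. On one node, \cite{DTAB} proved that the order $1/T$ is optimal when the mirror map is chosen adversarially and accessed through an oracle. For the impossibility of acceleration with the entropy on one node, see \cite{AO}. Our lower bound uses a fixed, fully known mirror map and gives the exact constant on each network.

The update that we analyze is not new in essence. It minimizes a sum of stored upper models, as in MISO \cite{Mairal} and its Bregman version \cite{LTAP}. Its tolerance of delays was established for a server with workers in \cite{MIM,CIMR}. What we add is the sharp estimate on an arbitrary network and the proof that nothing does better. Describing a computation by a partial order on oracle calls follows \cite{WWSMS}. The lower bound uses the classical idea of a function that reveals its minimizer gradually \cite{NY}, together with the convexity of Bregman envelopes for jointly convex divergences \cite{BCN}.

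\subsection{Notation}

We write $f=\sum_jf_j$ and $D_\Phi(u,x)=\Phi(u)-\Phi(x)-\inp{\nabla\Phi(x)}{u-x}$. Node $j$ has relative convexity and smoothness constants $\mu_j<L_j$, and we set
\[
L=\sum_jL_j,\qquad \mu=\sum_j\mu_j,\qquad w_j=L_j-\mu_j,\qquad p_j=\frac{w_j}{L-\mu},\qquad \beta=1-\frac\mu L .
\]
We assume $\mu\ge0$, but individual $\mu_j$ may be negative. We write $[d]=\{1,\dots,d\}$, and $\cP_d$ is the probability simplex in $\R^d$. For $S\subset[d]$, $\one_S$ is its indicator and $x(S)=\inp{\one_S}{x}$. Logarithms are natural unless a base is shown.

\section{Distributed Mirror Descent: Schedules and Dynamics}

We first describe a network by what each node can know at each moment.

\begin{definition}[Schedule]
A \emph{schedule} is a finite set of events with a strict partial order $\prec$. One event $o$, the \emph{output}, comes after all the others, which are called \emph{queries}. Each query belongs to a node, and the queries of any one node are totally ordered.

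An event $e$ is \emph{informed} if every node has a query that precedes $e$. In that case $e[j]$ denotes the last query of node $j$ that precedes $e$.
\end{definition}

The relation $e'\prec e$ means that the answer to $e'$ can reach $e$ in time, possibly after being forwarded. Every successor of an informed event is informed. Any event of a longer computation, together with its predecessors, is a schedule. Statements about $o$ therefore apply to every node at every time.

\begin{definition}[Algorithm]\label{def:alg}
An \emph{algorithm} chooses a point of $\cX$ at each event. The choice is a measurable function of a shared random seed and of the points and answers of the preceding queries. A query of node $j$ is made at a point $x$ of the domain of differentiability $\cD$ of $\Phi$, and returns $f_j(x)$ and $\nabla f_j(x)$. The point chosen at $o$ is denoted by $\hat x$.
\end{definition}

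The algorithm may know the schedule, the mirror map and all the constants. Memory and message size are unrestricted. Gradient tracking, momentum and primal-dual methods with any mirror map on the multipliers are all allowed.

\subsection{Latest-Gradient Mirror Descent (LGMD)}

Fix an initial point $x_0$, and let $\nabla\Phi^*(z)$ denote a minimizer of $\Phi-\inp z\cdot$ over $\cX$. At an uninformed event set $x_e=y_e=x_0$ and $a_e=0$. At an informed event set
\begin{align}
x_e&=\nabla\Phi^*\Big(\frac1L\sum_{j}\big[L_j\nabla\Phi(x_{e[j]})-\nabla f_j(x_{e[j]})\big]\Big),\label{eq:x}\\
La_e&=1+\sum_jw_j\,a_{e[j]},\label{eq:a}\\
La_e\,y_e&=x_e+\sum_jw_j\,a_{e[j]}\,y_{e[j]}.\label{eq:y}
\end{align}
Queries are made at the points $x_e$. The point $y_e$ is a convex combination of iterates. The number $a_e$ plays the role of an accumulated step-size, and depends only on the schedule and the constants.

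The \emph{backward walk} moves from an informed event $e$ to $e[j]$ with probability $p_j$, and stops at the first uninformed event. Let $\tau_e$ be its number of steps when started at $e$, and let $\tau=\tau_o$.

\begin{lemma}\label{lem:walk}
We have $La_e=\E\sum_{0\le k<\tau_e}\beta^k$. Hence $1-\mu a_e=\E\beta^{\tau_e}>0$. If $o$ is informed, then
\[
\frac1{a_o}-\mu=\frac{\mu\,\E\beta^\tau}{1-\E\beta^\tau}\quad\text{for }\mu>0,
\qquad \frac1{a_o}=\frac L{\E\tau}\quad\text{for }\mu=0 .
\]
\end{lemma}

\begin{proof}
Since $w_j=L\beta p_j$, equation \eqref{eq:a} reads $La_e=1+\beta\sum_jp_jLa_{e[j]}$. Conditioning on the first step shows that the expectation satisfies the same recursion. Both vanish at uninformed events. The other identities follow by summing the geometric series.
\end{proof}

\section{Convergence Analysis}

\subsection{Preliminaries and Assumptions}

\begin{assumption}[Mirror map]\label{ass:map}
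The set $\cX$ is closed and convex, $\cD$ is open and convex, and $x_0\in\cX\cap\cD$. The function $\Phi$ is convex and continuous on $\cX$ and differentiable on $\cD$. For every $z$ the minimizer $\nabla\Phi^*(z)$ exists and lies in $\cX\cap\cD$.
\end{assumption}

\begin{assumption}[Model]\label{ass:model}
Each $f_j$ is continuous on $\cX$ and differentiable on $\cD$. The functions $L_j\Phi-f_j$ and $f_j-\mu_j\Phi$ are convex on $\cX$.
\end{assumption}

Since $\mu\ge0$, the sum $f$ is convex. We make no assumption on the network or on the similarity of the $f_j$.

\subsection{The Noise-Free Case}

\begin{lemma}\label{lem:step}
Let Assumptions \ref{ass:map} and \ref{ass:model} hold. For every informed event $e$ and every $u\in\cX$,
\begin{equation}\label{eq:step}
f(x_e)-f(u)+L\,D_\Phi(u,x_e)\le\sum_jw_j\,D_\Phi(u,x_{e[j]}).
\end{equation}
\end{lemma}

\begin{proof}
Consider the model
\[
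U(x)=\sum_j\Big[f_j(x_{e[j]})+\inp{\nabla f_j(x_{e[j]})}{x-x_{e[j]}}+L_jD_\Phi(x,x_{e[j]})\Big].
\]
Assumption~\ref{ass:model} gives $f(x)\le U(x)\le f(x)+\sum_jw_jD_\Phi(x,x_{e[j]})$ on $\cX$. The function $U-L\Phi$ is affine, and $x_e$ minimizes $U$ over $\cX$ by \eqref{eq:x}. The first-order optimality condition therefore gives $U(u)\ge U(x_e)+LD_\Phi(u,x_e)$. Combining these inequalities proves the claim.
\end{proof}

\begin{proposition}[Convergence of LGMD]\label{prop:upper}
Let Assumptions \ref{ass:map} and \ref{ass:model} hold. For every event $e$ and every $u\in\cX$,
\begin{equation}\label{eq:upper}
a_e\big(f(y_e)-f(u)\big)+D_\Phi(u,x_e)\le(1-\mu a_e)\,D_\Phi(u,x_0).
\end{equation}
In particular, if $o$ is informed and $x^\star$ minimizes $f$, then
\[
f(y_o)-f^\star\le\Big(\frac1{a_o}-\mu\Big)D_\Phi(x^\star,x_0),\qquad
D_\Phi(x^\star,x_o)\le(1-\mu a_o)\,D_\Phi(x^\star,x_0).
\]
\end{proposition}

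\begin{proof}
We use induction along $\prec$. At uninformed events \eqref{eq:upper} is an equality. At an informed event, multiply \eqref{eq:upper} for $e[j]$ by $w_j$, sum over $j$, and add \eqref{eq:step}. The terms $D_\Phi(u,x_{e[j]})$ cancel. By \eqref{eq:a}, \eqref{eq:y} and the convexity of $f$, we obtain
\[
La_e\big(f(y_e)-f(u)\big)+LD_\Phi(u,x_e)\le\sum_jw_j(1-\mu a_{e[j]})\,D_\Phi(u,x_0).
\]
The coefficient on the right is $(L-\mu)-\mu(La_e-1)=L(1-\mu a_e)$. Dividing by $L$ completes the induction.
\end{proof}

\subsection{The Effect of Noise}

Suppose that a query $e$ of node $j$ returns $\nabla f_j(x_e)+\xi_e$, where $\E[\xi_e\mid x_e]=0$ and $\E\|\xi_e\|_*^2\le\sigma_j^2$ with $\sigma_j>0$. Here $\|\cdot\|_*$ is dual to a norm $\|\cdot\|$. Put $\sigma=\sum_j\sigma_j$.

\begin{proposition}\label{prop:noise}
Let Assumptions \ref{ass:map} and \ref{ass:model} hold, let $\cX$ be bounded, and suppose $D_\Phi(u,x)\ge\frac12\|u-x\|^2$. Fix $\eta>0$ and run \eqref{eq:x}--\eqref{eq:y} with each $L_j$ increased by $\eta_j=\eta\sigma_j/\sigma$. With the resulting $a_e$,
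\[
a_e\big(\E f(y_e)-f(u)\big)+\E D_\Phi(u,x_e)\le(1-\mu a_e)\,D_\Phi(u,x_0)+a_e\frac{\sigma^2}{2\eta}.
\]
\end{proposition}

\begin{proof}
Form $U$ with the noisy gradients and the increased constants. Since
\[
\inp{\xi_{e[j]}}{x_e-x_{e[j]}}+\eta_jD_\Phi(x_e,x_{e[j]})\ge-\frac{\|\xi_{e[j]}\|_*^2}{2\eta_j},
\]
we have $\E U(x_e)\ge\E f(x_e)-\sigma^2/(2\eta)$. The noise terms $\inp{\xi_{e[j]}}{u-x_{e[j]}}$ in $U(u)$ have mean zero. Thus \eqref{eq:step} holds in expectation with $f(u)+\sigma^2/(2\eta)$ in place of $f(u)$. The induction is unchanged.
\end{proof}

For $\mu>0$ the last term is at most $\sigma^2/(2\eta\mu)$ on every network, because $\mu a_e<1$.

\section{Optimality Analysis}\label{sec:lower}

In this section $\cX=\cP_d$, $\cD$ is the open positive orthant, $x_0$ is the uniform distribution, and
\[
\Phi(x)=\sum_{\omega\in[d]}x_\omega\log(d\,x_\omega).
\]
On the simplex $D_\Phi$ is the Kullback--Leibler divergence, and $D_\Phi(u,x_0)=\Phi(u)\le\log d$. For a fixed schedule and fixed constants, define the minimax errors
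\[
\mathcal E_d=\inf\ \sup\ \E\big[f(\hat x)-f^\star\big],\qquad
\mathcal K_d=\inf\ \sup\ \E\,D_\Phi(x^\star,\hat x).
\]
The infimum is over the algorithms of Definition~\ref{def:alg}, and the supremum is over all $f_1,\dots,f_N$ satisfying Assumption~\ref{ass:model}. We use $\mathcal K_d$ only when $\mu>0$, so that $x^\star$ is unique.

\begin{theorem}[Exact minimax error]\label{thm:main}
For every schedule whose output is informed, and all constants $\mu_j<L_j$ with $\mu\ge0$,
\[
\lim_{d\to\infty}\frac{\mathcal E_d}{\log d}=\frac1{a_o}-\mu .
\]
If $\mu>0$, then also
\[
\lim_{d\to\infty}\frac{\mathcal K_d}{\log d}=1-\mu a_o=\E\beta^\tau .
\]
\end{theorem}

The upper bounds hold for every $d$ by Proposition~\ref{prop:upper}. For the lower bounds we hide a vertex of the simplex and split its address into digits. Each informed query reveals one digit. The lengths of the digits are chosen so that the information available at an event $e$ is proportional to $a_e$. With these lengths, the objective cannot decrease appreciably until the last digit is found.

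\subsection{Functions That Reveal One Set at a Time}

Let $S_1\supset\dots\supset S_K$ be nonempty subsets of $[d]$, and let
\[
1\ge q_1\ge\dots\ge q_K>0,\qquad 0=b_0\le b_1\le\dots\le b_K .
\]
Put $G^0=0$. For $1\le k\le K$ and $x\in\R^d_+$ define
\begin{equation}\label{eq:G}
G^k(x)=\max_{\substack{0=z_0\le z_1\le\dots\le z_k\\ z_l\le b_l\ \text{for all } l}}\ \sum_{l=1}^k\int_{z_{l-1}}^{z_l}\big(x(S_l)-q_l\exp\theta\big)\,d\theta ,
\end{equation}
and write $G=G^K$. The function $G^k$ involves only the first $k$ sets.

\begin{lemma}\label{lem:G}
The functions in \eqref{eq:G} have the following properties.
\begin{description}
\item[(i)] Both $G^k$ and $\Phi-G^k$ are convex and continuous on $\R^d_+$, and differentiable on $\cD$.
\item[(ii)] $G(x)\le\sum_{l=1}^K(b_l-b_{l-1})\,x(S_l)$. If $x(S_K)=1$ and $\log(1/q_K)\le b_K$, then $G(x)\ge\log(1/q_K)-1$.
\item[(iii)] Let $x\in\cD$ and $0\le k<K$. Then $G=G^k$ in a neighborhood of $x$, provided that
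\begin{align}
&x(S_l)<q_l\ \text{ for all } l, &&\text{if } k=0,\label{eq:hide0}\\
&x(S_k)<q_k\exp b_k\ \text{ and }\ \frac{x(S_l)}{q_l}<\frac{x(S_k)}{q_k}\ \text{ for all } l>k, &&\text{if } k\ge1.\label{eq:hidek}
\end{align}
\end{description}
\end{lemma}

\begin{proof}
(i) The function $G^k$ is a maximum of affine functions over a compact set of parameters, so it is convex and continuous. Let $l(\omega)$ be the number of sets among $S_1,\dots,S_k$ that contain $\omega$. Since the sets are nested,
\begin{equation}\label{eq:nested}
\sum_{l=1}^k(z_l-z_{l-1})\,x(S_l)=\sum_\omega x_\omega z_{l(\omega)} .
\end{equation}
Substituting $v_l=\exp z_l$ gives
\[
\Phi(x)-G^k(x)=\min_{v}\Big\{\sum_\omega x_\omega\log\frac{d\,x_\omega}{v_{l(\omega)}}+\sum_{l=1}^kq_l(v_l-v_{l-1})\Big\}.
\]
The constraints become $1=v_0\le v_1\le\dots\le v_k$ and $v_l\le\exp b_l$, which again define a convex set. The expression in braces is jointly convex in $(x,v)$, so its minimum over $v$ is convex in $x$. Finally, if the sum of two finite convex functions on an open set is differentiable, then both have singleton subdifferentials and are differentiable.

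(ii) For the upper bound, drop the terms containing $q_l$ and use $z_l\le b_l$ in \eqref{eq:nested}. For the lower bound take $z_l=0$ for $l<K$ and $z_K=\log(1/q_K)$.

(iii) The conditions are open, so it suffices to prove equality at $x$. Setting $z_l=z_k$ for $l>k$ shows that $G\ge G^k$. Under \eqref{eq:hide0} all the integrands are negative, so $G(x)=0$.

Now assume \eqref{eq:hidek}. Put $r=x(S_k)/q_k$ and let $z$ be feasible for $G$. For $l\ge k$, the $l$-th integrand is at most $q_l(r-\exp\theta)\le q_k(r-\exp\theta)_+$. The terms with $l\ge k$ therefore sum to at most
\[
\int_{z_{k-1}}^\infty q_k(r-\exp\theta)_+\,d\theta=\int_{z_{k-1}}^{z'}\big(x(S_k)-q_k\exp\theta\big)\,d\theta,
\qquad z'=\max\{z_{k-1},\log r\}.
\]
Since $z'\le b_k$, the vector $(z_0,\dots,z_{k-1},z')$ is feasible for $G^k$. Hence $G(x)\le G^k(x)$.
\end{proof}

\subsection{Choosing the Hard Instance}

Let $n$ be the number of events. Fix $M>2n^2$ and a number $a>a_o$ with $\mu a<1$, which exists by Lemma~\ref{lem:walk}.

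Let $I$ consist of the informed events and one extra index $0$, which we declare to precede every informed event. The first query of each node is uninformed, so $|I|\le n$. Define
\[
c_0=\frac1L,\qquad c_o=a-a_o,\qquad
c_e=\frac{w_j}{L}\big(a_e-a_{e[j]}\big)\quad\text{for an informed query $e$ of node $j$}.
\]

\begin{lemma}\label{lem:c}
For every informed event $e$,
\begin{equation}\label{eq:sumc}
a_e=\sum_{\iota\in I,\ \iota\prec e}c_\iota .
\end{equation}
All the $c_\iota$ are positive, and their sum is $a$.
\end{lemma}

\begin{proof}
The queries of node $j$ that precede $e$ form a chain ending at $e[j]$. The chain begins with uninformed queries, at which the accumulated step-size is zero, and any informed queries come after these. The sum of $c_\iota$ over its informed queries therefore telescopes to $w_ja_{e[j]}/L$. Summing over $j$ and adding $c_0$ gives \eqref{eq:sumc}, by \eqref{eq:a}. Taking $e=o$ shows that the total is $a$.

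Clearly $c_0,c_o>0$. For an informed query $e$ of node $j$ we use induction. If $e[j]$ is uninformed, then $a_e-a_{e[j]}=a_e\ge1/L$. Otherwise \eqref{eq:sumc} and the induction hypothesis give $a_e-a_{e[j]}\ge c_{e[j]}>0$.
\end{proof}

\paragraph{The hidden vertex.}
Put
\[
s=\frac{\log d}{a},\qquad n_\iota=\lfloor\exp(sc_\iota)\rfloor,\qquad \Omega=\prod_{\iota\in I}[n_\iota],
\]
and take $d$ large enough that every $n_\iota\ge M$. Then $2^{-n}d\le|\Omega|\le d$, and we identify $\Omega$ with a subset of $[d]$. Draw $\omega^\star$ uniformly from $\Omega$, so that its digits $\omega^\star_\iota$ are independent and uniform. For $\iota\in I$ and informed $e$ let
\[
B_\iota=\{\omega\in\Omega:\omega_\iota=\omega^\star_\iota\},\qquad
A_e=\bigcap_{\iota\in I,\ \iota\preceq e}B_\iota,\qquad
\pi_e=\prod_{\iota\in I,\ \iota\preceq e}\frac1{n_\iota}.
\]
In particular $A_o=\{\omega^\star\}$ and $\pi_o=1/|\Omega|$.

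\paragraph{The nonlinear terms.}
For node $j$, let $e_1\prec\dots\prec e_{K-1}$ be its informed queries, and put $e_K=o$. Here $1\le K\le n$, and $K$ depends on $j$. Let $G_j^k$ and $G_j=G_j^K$ be given by \eqref{eq:G} with
\[
S_k=A_{e_k},\qquad q_k=M^k\pi_{e_k},\qquad b_k=s\,a_{e_k}\ \ (1\le k<K),\qquad b_K=sa=\log d .
\]
The sets are nested. The $q_k$ are nonincreasing and at most one because $n_\iota\ge M$. The $b_k$ are increasing by Lemma~\ref{lem:c}.

\paragraph{The linear terms.}
The digit $\omega^\star_0$ is shared among the nodes in such a way that all of them are needed to recover it. Let $\zeta_1,\dots,\zeta_N$ be standard Gaussian vectors in $\R^d$, independent of each other and of $\omega^\star$, with average $\bar\zeta$. Put
\[
\lambda_j=\Lambda(\zeta_j-\bar\zeta)-\frac sN\one_{B_0},\qquad\text{so that}\qquad\sum_j\lambda_j=-s\one_{B_0}.
\]
For each $i$, the vector $(\zeta_j-\bar\zeta)_{j\ne i}$ is a nondegenerate Gaussian, or is empty if $N=1$. Its law is continuous in total variation under translations. We may therefore fix $\Lambda$ so large that, for each $i$, the law of $\big(\omega^\star,(\lambda_j)_{j\ne i}\big)$ is within total variation distance $1/M$ of a law under which the two components are independent and $\omega^\star$ is uniform.

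\paragraph{The objective.}
The random instance is
\begin{equation}\label{eq:hard}
f_j=L_j\Phi-w_jG_j+\inp{\lambda_j}{\cdot}.
\end{equation}
Up to linear terms, $L_j\Phi-f_j$ equals $w_jG_j$ and $f_j-\mu_j\Phi$ equals $w_j(\Phi-G_j)$. Assumption~\ref{ass:model} therefore holds by Lemma~\ref{lem:G}(i).

\subsection{Proof of the Lower Bound}

We first show that a good point must put almost all its mass on $\omega^\star$.

\begin{lemma}\label{lem:gap}
Let $C=Ln\log3+(L-\mu)\big(n\log(2M)+1\big)$, which does not depend on $d$. For every $x\in\cP_d$,
\[
f(x)-f^\star\ge\Big(\frac1a-\mu\Big)\,(1-x_{\omega^\star})\log d-C .
\]
\end{lemma}

\begin{proof}
We have $f(x)=L\Phi(x)-\sum_jw_jG_j(x)-s\,x(B_0)$. For each node, $1/q_K=|\Omega|/M^K$ lies between $d/(2M)^n$ and $d$. Evaluating $f$ at the vertex $\omega^\star$ and using Lemma~\ref{lem:G}(ii) gives
\begin{equation}\label{eq:vertex}
f^\star\le-s(1-\mu a)+(L-\mu)\big(n\log(2M)+1\big).
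\end{equation}

Next we use the upper bound in Lemma~\ref{lem:G}(ii). For $k<K$ we have $w_j(b_k-b_{k-1})=sLc_{e_k}$. By \eqref{eq:a}, the coefficients for $k=K$, summed over the nodes, give
\[
s\sum_jw_j(a-a_{o[j]})=s\big((L-\mu)a-La_o+1\big)=sLc_o+s(1-\mu a).
\]
Put $\varphi=s\sum_{\iota\in I}c_\iota\one_{B_\iota}$. Since $A_e\subset B_e$ and $Lc_0=1$, it follows that
\[
\sum_jw_jG_j(x)+s\,x(B_0)\le L\inp\varphi x+s(1-\mu a)\,x_{\omega^\star}.
\]
The average of $\exp\varphi$ over $\Omega$ factorizes, and is at most $\prod_\iota\big(1+\exp(sc_\iota)/n_\iota\big)\le3^n$. Outside $\Omega$ we have $\varphi=0$. The Gibbs variational inequality gives
\[
\inp\varphi x\le\Phi(x)+\log\Big(\frac1d\sum_{\omega}\exp\varphi_\omega\Big)\le\Phi(x)+n\log3 .
\]
Hence $f(x)\ge-Ln\log3-s(1-\mu a)x_{\omega^\star}$. Subtract \eqref{eq:vertex} and use $s=(\log d)/a$.
\end{proof}

We now show that no algorithm finds the last digit.

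\begin{lemma}\label{lem:hidden}
For every algorithm run on \eqref{eq:hard}, with probability at least $1-2n^2/M$ the output satisfies $\hat x_{\omega^\star}<M/n_o$.
\end{lemma}

\begin{proof}
For a query $e$ of node $j$, let $k(e)$ be the number of informed queries of $j$ up to and including $e$. Consider a \emph{truncated run}, with the same seed, in which $e$ is answered using $G_j^{k(e)}$ instead of $G_j$. Denote its points by $\tilde x_e$. Induction along $\prec$ gives two facts.
\begin{description}
\item[(a)] If $e$ is informed, then $\tilde x_e$ is a function of the seed, of $\lambda=(\lambda_j)_j$, and of the digits $\omega^\star_\iota$ with $\iota\prec e$.
\item[(b)] If node $i$ has no query before $e$, then $\tilde x_e$ is a function of the seed and of $(\lambda_j)_{j\ne i}$.
\end{description}
For (a), note that the truncated function at an informed query $e'$ involves only the digits $\iota\preceq e'$. For (b), note that all the predecessors of $e$ are uninformed and are answered with $G^0=0$.

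Recall that $\lambda$ depends on $\omega^\star$ only through $\omega^\star_0$. By (a), at an informed event the digit $\omega^\star_e$ is independent of $\tilde x_e$. Thus $\E\,\tilde x_e(B_e)\le1/n_e$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
\mathbb P\big(\tilde x_e(A_e)\ge M/n_e\big)\le1/M .
\end{equation}

We check the conditions of Lemma~\ref{lem:G}(iii) at each query. First let $e=e_k$ be an informed query of node $j$. By \eqref{eq:sumc}, $\exp b_k\ge\prod_{\iota\prec e}n_\iota$, so $q_k\exp b_k\ge M/n_e$. By \eqref{eq:markov}, the first condition in \eqref{eq:hidek} fails with probability at most $1/M$.

For the other conditions, fix the seed, $\lambda$, and the digits $\iota\preceq e$. This determines $\tilde x_e$ and $S_k$, and the remaining digits are still independent and uniform. For $l>k$, each point of $S_k$ belongs to $S_l$ with conditional probability $\pi_{e_l}/\pi_{e_k}$. The conditional expectation of $\tilde x_e(S_l)/q_l$ is therefore $M^{k-l}\,\tilde x_e(S_k)/q_k$. Since $\tilde x_e(S_k)>0$, each of these conditions also fails with probability at most $1/M$.

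Now let $e$ be uninformed. If $\tilde x_e$ were independent of $\omega^\star$, we would have $\E\,\tilde x_e(S_l)\le\pi_{e_l}\le q_l/M$. By (b) and the choice of $\Lambda$, each condition in \eqref{eq:hide0} fails with probability at most $2/M$.

There are $n-1$ queries, with at most $n$ conditions each. We also apply \eqref{eq:markov} to $e=o$. With probability at least $1-2n^2/M$, all the conditions hold and $\tilde x_o(A_o)<M/n_o$. In that case Lemma~\ref{lem:G}(iii) shows that each truncated answer is the true answer at the same point. By induction along $\prec$ the two runs coincide, and $\hat x=\tilde x_o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The worst-case error is at least the average error on the random instance, and both errors are nonnegative. Keep $a$ and $M$ fixed and let $d\to\infty$, so that $n_o\to\infty$. Lemmas \ref{lem:gap} and \ref{lem:hidden} give
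\[
\liminf_{d\to\infty}\frac{\mathcal E_d}{\log d}\ge\Big(1-\frac{2n^2}M\Big)\Big(\frac1a-\mu\Big).
\]
Letting $M\to\infty$ and $a\downarrow a_o$ proves the first statement.

Suppose that $\mu>0$. Lemma~\ref{lem:gap} at $x=x^\star$ shows that $x^\star_{\omega^\star}\ge1-O(1/\log d)$, uniformly over the random instance. Merging all the coordinates other than $\omega^\star$ can only decrease the Kullback--Leibler divergence, so
\[
D_\Phi(x^\star,\hat x)\ge x^\star_{\omega^\star}\log\frac1{\hat x_{\omega^\star}}-\log2 .
\]
Since $\log(n_o/M)=(1-a_o/a)\log d-O(1)$, Lemma~\ref{lem:hidden} gives
\[
\liminf_{d\to\infty}\frac{\mathcal K_d}{\log d}\ge\Big(1-\frac{2n^2}M\Big)\Big(1-\frac{a_o}a\Big).
\]
Letting $M\to\infty$ and $a\uparrow1/\mu$ proves the second statement.
\end{proof}

\begin{remark}[Second-order information]
Lemma~\ref{lem:G}(iii) gives equality in a neighborhood of the query point. The theorem therefore remains true if the oracle also returns higher derivatives wherever they exist. This covers preconditioners built from local Hessians, such as those of \cite{BKPP}.
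\end{remark}

\begin{remark}[Non-convex objectives]
The first limit also holds when $\mu<0<L$, so that $f$ need not be convex. In \eqref{eq:y}, choose one of the points at random with the indicated weights instead of averaging them. Then \eqref{eq:upper} holds in expectation, and the proof of the lower bound is unchanged.
\end{remark}

\section{The Effect of the Graph's Connectivity}

Let the nodes form a connected undirected graph with $N\ge2$ and diameter $H$. In each round $t=0,1,\dots$, every node makes its local queries and then sends messages to its neighbors. We consider the output of a node $i$ after $T\ge H$ exchanges, in two settings.
\begin{description}
\item[One gradient per round.] The output has the same predecessors as the query of node $i$ in round $T$. We put $\delta_{jj}=1$.
\item[Unlimited local computation.] Each node makes $m$ consecutive queries per round, and the output follows those of node $i$ in round $T$. We take the limit of $a_o$ as $m\to\infty$, and put $\delta_{jj}=0$.
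\end{description}
In both settings put $\delta_{jk}=\dist(j,k)$ for $j\ne k$, and define the mean distance
\[
\bar\delta=\sum_{j,k}p_jp_k\,\delta_{jk}.
\]

\begin{proposition}\label{prop:graph}
The following hold in both settings.
\begin{description}
\item[(i)] If $\mu=0$, the optimal constant satisfies
\[
\frac{L\bar\delta}{T+H}\le\frac1{a_o}\le\frac{L\bar\delta}{T-2H}\qquad\text{for }T>2H .
\]
\item[(ii)] If $\mu>0$, let $\rho\in(0,1)$ be the unique number for which the matrix $\big(\beta p_k\rho^{-\delta_{jk}}\big)_{j,k}$ has spectral radius one. Then
\[
\rho^{T+H}\le1-\mu a_o\le\rho^{T-2H}.
\]
\item[(iii)] With $\kappa=L/\mu$,
\[
(\kappa-1)\bar\delta\le\frac1{\log(1/\rho)}\le\max\{2H,\,3\kappa\bar\delta\}.
\]
For a fixed graph and fixed $p$, we have $\log(1/\rho)\sim1/(\kappa\bar\delta)$ as $\kappa\to\infty$.
\end{description}
\end{proposition}

The proof is in Appendix~\ref{app:aux}. By Theorem~\ref{thm:main}, $\rho$ is the optimal linear rate on the graph. With equal constants, the values of $\bar\delta$ in the two settings differ by exactly $1/N$. With unlimited local computation, $\bar\delta$ is $1-1/N$ on the complete graph, $(N^2-1)/(3N)$ on the path, and $\frac12\log_2N$ on the hypercube.

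\begin{example}
Attach a path of $\lfloor\sqrt N\rfloor$ nodes to the center of a star formed by the remaining nodes, and take equal constants. Then $H$ is of order $\sqrt N$, while $\bar\delta=O(1)$. For $\mu=0$, LGMD reaches accuracy $\varepsilon$ in $O\big(\sqrt N+LD_\Phi(x^\star,x_0)/\varepsilon\big)$ rounds. Collecting all the gradients at every step gives the product of these two terms instead of their sum.
\end{example}

In the other direction, good spectral properties cannot compensate for large distances, even if the graph changes in every round.

\begin{proposition}\label{prop:degree}
Let the $w_j$ be equal. Suppose that in each round each node makes finitely many queries and receives messages from at most $\Delta\ge1$ other nodes. Assume $\ell=\log_{\Delta+1}N-2>0$. For any informed output after $T$ exchanges, $\E\tau\le T/\ell$. Hence
\[
\frac1{a_o}\ge\frac{L\ell}{T}\quad\text{if }\mu=0,\qquad\qquad 1-\mu a_o\ge\beta^{T/\ell}\quad\text{if }\mu>0 .
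\]
\end{proposition}

\begin{proof}
If $e$ is an informed event in round $t$, at most $(\Delta+1)^k$ nodes $j$ have $e[j]$ in round $t-k$ or later. The conditional expected number of rounds spanned by the next step of the walk is therefore at least
\[
\sum_{k\ge0}\Big(1-\frac{(\Delta+1)^k}N\Big)_+\ge\lfloor\log_{\Delta+1}N\rfloor-1\ge\ell .
\]
All the steps together span at most $T$ rounds, so $\ell\,\E\tau\le T$. The remaining claims follow from Lemma~\ref{lem:walk} and Jensen's inequality.
\end{proof}

On expanders of bounded degree, the Euclidean rates of \cite{Scaman,KSR} do not depend on $N$. By Proposition~\ref{prop:degree}, the optimal dimension-free rate for the entropy tends to one as $N\to\infty$ with $\kappa$ fixed. The mirror map thus changes which property of the network matters.

\begin{remark}[Message size]
Equations \eqref{eq:x}--\eqref{eq:y} require only sums over the nodes. On a tree these can be relayed as in \cite{Relay}: each node sends to a neighbor its own terms plus the latest sums received from its other neighbors. This implements LGMD exactly, with two vectors and a few scalars per edge, direction and round.

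On a general graph, take a shortest-path tree rooted at a node $c$ that minimizes $\sum_jp_j\dist(c,j)$, as in \cite{Wong}. Tree distances are at most $\dist(j,c)+\dist(c,k)$, so the mean distance at most doubles. For $\mu=0$, and for large $\kappa$, messages of this size therefore lose asymptotically at most a factor of two in the number of rounds.
\end{remark}

\section{Discussion}

The number $a_e$ has two meanings. In the upper bound it is the total step-size accumulated at an event. In the lower bound it is proportional to the information about the minimizer that can have reached the event. Both obey the recursion \eqref{eq:a}, which is why the bounds agree exactly.

The lower bound is a high-dimensional statement. Our construction needs $d$ at least exponential in the number of informed queries, and for $\mu>0$ it needs $\log d$ large compared with $1/\E\beta^\tau$. It identifies the best bound proportional to $D_\Phi(x^\star,x_0)$ that holds in all dimensions. It does not exclude faster methods in moderate dimension, or for particular mirror maps such as the Euclidean one. It also concerns oracle access: a node that could inspect a complete description of its own function could read off the hidden vertex.

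Two questions remain. The first is to find the minimax error for the entropy at a fixed dimension. The second is to find the exact error under additive noise, since we do not claim that Proposition~\ref{prop:noise} is optimal.

\appendix
\section{Auxiliary results}\label{app:aux}

\paragraph{Proof of Proposition~\ref{prop:graph}.}
An event of node $j$ in round $t$ is informed exactly when $t\ge\max_k\dist(j,k)$. Let $J_1,J_2,\dots$ be independent with law $p$, and put
\[
J_0=i,\qquad t_0=T,\qquad t_{k+1}=t_k-\delta_{J_kJ_{k+1}} .
\]
Let $\tau$ be the first $k$ with $t_k<\max_j\dist(J_k,j)$. Then $0\le t_\tau<H$. Also $\E\tau<\infty$, because each step lowers $t_k$ with probability at least $1-\max_jp_j>0$.

With one gradient per round, this is the backward walk. With $m$ queries per round, drive the backward walk by the same sequence $J_k$. Its round index never exceeds $t_k$, so it stops no later than $\tau$. The two walks agree unless the same node is chosen $m$ times in succession before stopping, and hence they agree whenever $m>\tau$. By dominated convergence, the formulas of Lemma~\ref{lem:walk} hold in the limit $m\to\infty$ with this $\tau$.

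(i) Let $h_j=\sum_kp_k\delta_{jk}\in[0,H]$. The process $t_k-h_{J_k}+k\bar\delta$ is a martingale with bounded increments. Optional stopping gives
\[
\bar\delta\,\E\tau=T-h_i-\E t_\tau+\E h_{J_\tau}\in[T-2H,\ T+H].
\]
The claim follows from $La_o=\E\tau$.

(ii) The spectral radius is continuous and strictly decreasing in $\rho$. It equals $\beta<1$ at $\rho=1$ and tends to infinity as $\rho\downarrow0$. Thus $\rho$ is well defined. Let $v$ be a positive right eigenvector with eigenvalue one. Entries in the same column differ by a factor of at most $\rho^{-H}$, so $v_j/v_k\le\rho^{-H}$ for all $j,k$. The process $\beta^k\rho^{t_k}v_{J_k}$ is a martingale that is bounded up to time $\tau$. Hence
\[
\rho^T=\E\Big[\beta^\tau\rho^{t_\tau}\frac{v_{J_\tau}}{v_i}\Big],
\]
and the factor multiplying $\beta^\tau$ lies in $[\rho^{2H},\rho^{-H}]$. The claim follows from $1-\mu a_o=\E\beta^\tau$.

(iii) Put $r=\log(1/\rho)$. By similarity, the symmetric matrix $\big(\sqrt{p_jp_k}\exp(r\delta_{jk})\big)_{j,k}$ has spectral radius $1/\beta$. Its Rayleigh quotient at $(\sqrt{p_j})_j$ is at least $\exp(r\bar\delta)$ by Jensen's inequality. Using $\exp u\le1+u\exp u$, its squared Frobenius norm is at most $1+2r\bar\delta\exp(2rH)$. Therefore
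\[
r\bar\delta\le\log(1/\beta)\le r\bar\delta\exp(2rH).
\]
Now use $1/\kappa\le\log(1/\beta)\le1/(\kappa-1)$. The left inequality gives $1/r\ge(\kappa-1)\bar\delta$. The right inequality gives $1/r\le3\kappa\bar\delta$ whenever $r\le1/(2H)$. As $\kappa\to\infty$ we have $r\to0$, and the two inequalities together give $r\kappa\bar\delta\to1$. \qed

\end{document}
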